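# The worst-case cost of path-following in convex Bayesian hierarchical models: How much prediction can save

Claude

*Autonomous unpublished manuscript*

**Abstract.** Si, Liu, and Strang track the maximum a posteriori (MAP) estimate of a generalized gamma hierarchical model with an Euler predictor and a Newton corrector. They suggest adaptive steps and higher-order solvers as improvements. We determine how much these can save, in the worst case, inside the convex regime. Fix a nonconstant $C^3$ hyperparameter path with $\eta>0$ whose shape parameter has minimum $r_0>1$. Let the whitened data satisfy $\|b\|^2\le E$, and allow an error $\epsilon\ge1$ in the Gibbs energy, with $E/\epsilon$ large. We construct problems on which every linear subspace containing an accurate estimate at each time has dimension at least of order $(E/\epsilon)^\kappa$, where $\kappa=(1+r_0)/(1+3r_0)$. This limits every method, of any order, whose estimates are linear combinations of computed vectors. Conversely, adaptive Euler prediction with exact correction needs $O((E/\epsilon)^\kappa\log E)$ steps for every forward model. For straight paths and fixed tolerance, both worst-case costs are $\Theta(E^\kappa)$, while warm starts alone need $\Omega(E^{1/2})$ points.

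## 1. Background

Suppose that the data $b\in\mathbb R^m$ equal $Ax$ plus standard Gaussian noise, with $x\in\mathbb R^n$ unknown. In the hierarchical model of [3, 4], each $x_j$ is a centered Gaussian whose variance $\theta_j$ has a generalized gamma hyperprior. The MAP estimate minimizes the Gibbs energy

$$
\mathcal G(x,\theta)=\frac12\|b-Ax\|^2+\sum_{j=1}^n\left[\frac{x_j^2}{2\theta_j}-\eta\log\frac{\theta_j}{\vartheta}+\Big(\frac{\theta_j}{\vartheta}\Big)^r\right].
$$

The hyperparameters are $\psi=(r,\eta,\vartheta)$. We use a common scale $\vartheta$, since fixed ratios between scales can be moved into the columns of $A$. The energy is convex when $r\ge1$ and $\eta>0$. Eliminating $\theta$ leaves a smooth penalty that grows like $|x_j|^p$, where

$$
p=\frac{2r}{1+r}.
$$

Si, Liu, and Strang [15] move $\psi$ along a curve and differentiate the optimality condition to obtain an ODE for the estimate. They follow it by alternating forward Euler prediction with Newton correction at equally spaced nodes. Their discussion proposes adaptive step lengths and Runge–Kutta predictors for future study. Their later work [12] continues posterior samples instead of estimates. Here we ask how many steps MAP continuation requires.

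## 2. Introduction

Most complexity results for solution paths vary the weight of a fixed penalty. Exact paths can have exponentially many pieces, both for support vector machines [8] and for the Lasso [13]. Approximate paths are cheaper. Mairal and Yu [13], Giesen et al. [9], and Ndiaye et al. [14] cover a path to accuracy $\epsilon$ with $O(\epsilon^{-1/2})$ stored solutions, and [9] gives a matching lower bound. That lower bound concerns piecewise constant approximation, so it does not constrain a predictor.

Better rates are known for smooth problems. Zhu and Liu [17] and Liu and Grigas [11] analyze Newton and ODE schemes. Dong, Grigas, and Gupta [5] show that $O(\log(1/\epsilon))$ polynomials suffice for an analytic path. These rates carry constants that depend on the smoothness or conditioning of the particular problem. To our knowledge, $1/2$ is the best known exponent that holds uniformly over forward models for $\ell_p$-type penalties with $1<p<2$.

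We show that the uniform exponent is $1/(1+p_0)$, where $p_0$ is the smallest value of $p$ on a fixed smooth path with $r>1$ and $\eta>0$. This holds for tolerances $\epsilon\ge1$ and large $\|b\|^2/\epsilon$, with at most a logarithmic factor between the bounds. Euler prediction attains the exponent, and no method that outputs linear combinations of computed vectors can improve it. The path may change the shape of the penalty as well as its weight.

The exponent comes from sign changes. A coordinate that crosses zero at speed $K$ bends the path during a time of order $1/K$, and it costs energy of order $K^p$. We arrange $K$ such crossings at a total cost of order $K^{1+p}$. Forcing many successive turns is also the idea behind interior-point lower bounds such as that of Todd and Ye [16].

The harder task is to show that no coupling of the coordinates produces bends more cheaply. We do this with a level-crossing inequality and a fractional superharmonicity property of the generalized gamma penalty.

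Section 3 states the main theorem and proves a regularity estimate for solution paths. Section 4 turns that estimate into a step count. Section 5 constructs the hard problems and extends the subspace bounds to bridge regression. Two lemmas about the scalar penalty are proved in the appendices.

## 3. Theory

### 3.1. The Cost of Following a Path

Call $\psi:[0,1]\to\mathbb R^3$ *admissible* if it is $C^3$ and nonconstant, with $r>1$, $\eta>0$, and $\vartheta>0$ throughout. Let $r_0=\min r$, $p_0=\min p$, and $p_1=\max p$. Set

$$
\kappa=\frac1{1+p_0}=\frac{1+r_0}{1+3r_0}\in\Big(\frac13,\frac12\Big).
$$

Positive constants $c,C$ depend only on $\psi$ and may change from line to line. We write $\langle x\rangle=1+|x|$.

Let $\rho(x_j,t)$ be the minimum over $\theta_j$ of the bracket in $\mathcal G$, shifted so that $\rho(0,t)=0$. Primes on $\rho$ denote derivatives in its first argument. Define

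$$
F(x,t)=\tfrac12\|b-Ax\|^2+\sum_j\rho(x_j,t),\qquad V(t)=\min_xF(x,t),
$$

and let $x(t)$ be the unique minimizer. It satisfies the $x$-component of the ODE in [15]:

$$
H\dot x=-\partial_t\nabla F,\qquad H=A^\top A+\operatorname{diag}\big(\rho''(x_j,t)\big).\tag{3.1}
$$

We measure error by $\operatorname{gap}(\hat x,t)=F(\hat x,t)-V(t)$. This is the excess Gibbs energy of $\hat x$ when its variances are chosen optimally. Call $\hat x$ *accurate at $t$* if its gap is at most $\epsilon$. An accurate estimate has posterior density within a factor $\mathrm e^\epsilon$ of the maximum.

We compare three costs.

- **Warm starts.** $W$ is the least size of a set that contains an accurate estimate for every $t$.
- **Euler prediction.** $N$ is the least number of intervals in a partition $\{t_k\}$ of $[0,1]$ such that $x(t_k)+(t-t_k)\dot x(t_k)$ is accurate at every $t\in[t_k,t_{k+1}]$.
- **Linear methods.** $D$ is the least dimension of a linear subspace that contains an accurate estimate for every $t$.

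Write $W(E,\epsilon)$, $N(E,\epsilon)$, and $D(E,\epsilon)$ for their suprema over all $m,n,A,b$ with $\|b\|^2\le E$. Clearly $D\le2N$.

The cost $D$ is a Kolmogorov width, stated as a dimension. Suppose that a method outputs linear combinations of an initial vector and the $x$-parts of the solutions of $k$ linear systems. If it is accurate at all times, then $k+1\ge D$, however it chooses the systems and coefficients. This covers Taylor, multistep, and Runge–Kutta predictors, Newton corrections, and reduced basis methods.

**Theorem 3.1 (Worst-case cost).** *Let $\psi$ be admissible. For $\epsilon\ge1$ and $E\ge C\epsilon$,*

$$
c\Big(\frac E\epsilon\Big)^{\kappa}\le D(E,\epsilon)\le2N(E,\epsilon)\le C\Big(\frac E\epsilon\Big)^{\kappa}\log E,
\qquad
W(E,\epsilon)\ge c\Big(\frac E\epsilon\Big)^{1/2}.
$$

*The factor $\log E$ can be omitted if $r$ is constant. It can also be omitted if $\dot r$ never vanishes and $\epsilon\le\sqrt E$.*

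In particular, $D$ and $N$ are both $\Theta(E^\kappa)$ for every admissible straight path at fixed tolerance $\epsilon\ge1$.

**Corollary 3.2.** *Let $\psi$ be a $C^3$ path with $\eta,\vartheta>0$ that starts with $r>1$ and reaches $r=1$. For every $\delta>0$ there are constants $c_\delta,C_\delta$, also depending on $\psi$, such that*

$$
D(E,\epsilon)\ge c_\delta(E/\epsilon)^{1/2-\delta}\qquad(\epsilon\ge1,\ E\ge C_\delta\epsilon).
$$

*This holds even if accuracy is required only while $r>1$.*

*Proof.* Apply Theorem 3.1 to an initial arc that stops sufficiently close to $r=1$. ∎

The corollary applies to the main test path of [15], on which $r$ falls from $1.5$ to $0.5$.

### 3.2. The Effective Regularizer

**Lemma 3.3.** *The function $\rho$ is even and smooth in $x$, and $\rho'''<0$ for $x>0$. Uniformly in $x$ and $t$,*

$$
\rho''\asymp\langle x\rangle^{p-2},\qquad |\rho'''|\le C\langle x\rangle^{p-3},\qquad
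|\partial_t^k\rho''|\le C\log^k(2+|x|)\,\rho''\quad(k\le3).
$$

*The logarithm is absent if $r$ is constant. As $|x|\to\infty$, the ratio $\rho/|x|^p$ converges uniformly in $t$ to $\lambda(t)=\lambda_0(r)\vartheta^{-p/2}$, where $\lambda_0$ is positive and continuous.*

See Appendix A for the proof. Integration gives $|\rho'|\asymp|x|\langle x\rangle^{p-2}$ and $\rho\asymp x^2\langle x\rangle^{p-2}$. Hence $(\rho')^2\le C\rho\rho''$.

The next property is what determines the exponent.

**Lemma 3.4 (Superharmonicity).** *Fix $t$ and let $p_0-1\le\beta\le p(t)-1$. For all $x\in\mathbb R$ and $L>0$,*

$$
\int_L^\infty\frac{2\rho''(x)-\rho''(x+y)-\rho''(x-y)}{y^{1+\beta}}\,dy
\ge cL^{-\beta}\rho''(x)\min\Big\{1,\frac L{\langle x\rangle}\Big\}^2 .
$$

See Appendix B for the proof, which represents $\rho''$ as a positive mixture of shifted powers $|x-a|^{p-2}$.

### 3.3. Regularity of the Solution Path

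Assume $\|b\|^2\le E$ and $E\ge3$. If $r$ is constant, treat $[0,1]$ as a single *window*. Otherwise, cut it into $\lceil\log E\rceil$ equal windows. In this subsection and the next section, we work on one window with time rescaled to $[0,1]$. Let $q$ be the minimum of $p$ on that window, and put $\beta=q-1$.

On any range $|x|\le CE$, the rescaling cancels the logarithms in Lemma 3.3. Integrating from $x=0$ then gives

$$
|\partial_t^k\rho^{(i)}|\le C|\rho^{(i)}|\qquad(i=0,1,2,\quad k\le3).\tag{3.2}
$$

On this range, changing time by $h$ therefore changes $\rho$, $\rho'$, and $\rho''$ by at most a factor $\mathrm e^{Ch}$.

Since $V(t)\le F(0,t)\le E/2$, we have $\sum_j\rho(x_j(t),t)\le E$ and $|x_j(t)|\le CE$. Put $Q(t)=\dot x^\top H\dot x$. Equations (3.1) and (3.2) give

$$
Q\le\sum_j\frac{(\partial_t\rho')^2}{\rho''}\le CE,\qquad V'=\partial_tF,\qquad V''=\partial_t^2F-Q.\tag{3.3}
$$

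It follows that $|\dot x_j|\le CE$ and $|V''|\le CE$. Also, $|\partial_\tau^kF(x(t),\tau)|\le CE$ for $1\le k\le3$ and all $t,\tau$.

We first prove an inequality for a single coordinate. Decomposing a two-point functional by levels is familiar from rearrangement theory [7]. Let $Z$ be a symmetric random variable with density $\log(1/|z|)-1+|z|$ on $[-1,1]$.

**Lemma 3.5 (Level crossings).** *Let $x\in C^1[0,1]$ be scalar, let $\omega\ge0$ be continuous on $\mathbb R\times[0,1]$, and let $0<h\le1$. Let $J_t$ be the interval with endpoints $x(t)$ and $x(t+h)$, and put $\underline\omega_t(a)=\min_{t\le\tau\le t+h}\omega(a,\tau)$. Then*

$$
\int_0^{1-h}|J_t|\int_{J_t}\underline\omega_t(a)\,da\,dt
\le h^2\int_0^1\dot x^2\,\mathbb E\,\omega(x+h\dot xZ,t)\,dt .
$$

*Proof.* The left side equals

$$
\iint_{a<a'}\int_0^{1-h}\mathbf 1\{a,a'\in J_t\}\big(\underline\omega_t(a)+\underline\omega_t(a')\big)\,dt\,da\,da'.
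$$

Fix $a<a'$ and put $\delta=a'-a$. A *passage* is an open time interval on which $a<x<a'$ and whose endpoint values are $a$ and $a'$, in either order. Distinct passages are disjoint.

If $a,a'\in J_t$, then $[t,t+h]$ contains a passage. A given passage $I$ lies in $[t,t+h]$ for a set of $t$ of measure at most $(h-|I|)_+$. Since $\int_I|\dot x|\ge\delta$,

$$
(h-|I|)_+\le\frac1\delta\int_I(h|\dot x|-\delta)_+\,d\tau .
$$

Moreover, $\underline\omega_t\le\omega(\cdot,\tau)$ whenever $\tau\in I\subset[t,t+h]$. Summing over passages bounds the inner integral by

$$
\int_{\{a<x(\tau)<a'\}}\big(\omega(a,\tau)+\omega(a',\tau)\big)\frac{(h|\dot x|-\delta)_+}{\delta}\,d\tau .
$$

Now fix $\tau$, put $L=h|\dot x(\tau)|$, and integrate over $a<x(\tau)<a'$. The result is

$$
\int_{-L}^{L}\omega(x+y,\tau)\int_{|y|}^L\frac{L-\delta}{\delta}\,d\delta\,dy=L^2\,\mathbb E\,\omega(x+LZ,\tau).
$$

Integrating in $\tau$ finishes the proof. ∎

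The bound $Q\le CE$ controls the total weighted speed of the path. The following theorem shows that only a small share of it belongs to coordinates that move quickly relative to their size.

**Theorem 3.6 (Regularity).** *On each window, for every $h>0$,*

$$
\int_0^1\sum_j\rho''(x_j,t)\,\dot x_j^2\,\min\Big\{1,\frac{h|\dot x_j|}{\langle x_j\rangle}\Big\}\,dt\le CEh^\beta .
$$

*Proof.* First let $h\le1$, and consider the cost of exchanging two solutions:

$$
S(t)=\operatorname{gap}(x(t),t+h)+\operatorname{gap}(x(t+h),t).
$$

We estimate its integral in two ways.

First, expand $F$ in time only. Writing $F_{tt}(t)=\partial_t^2F(x(t),t)$, we get

$$
S(t)=-h\big(V'(t+h)-V'(t)\big)+\tfrac{h^2}2\big(F_{tt}(t)+F_{tt}(t+h)\big)+O(h^3E).
$$

By (3.3),

$$
\int_0^{1-h}S\,dt=h^2\int_0^1Q\,dt+O(h^3E).\tag{3.4}
$$

Second, expand each gap about its minimizer. Let $J_{j,t}$ be the interval between $x_j(t)$ and $x_j(t+h)$. Then

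$$
S(t)=\|A(x(t+h)-x(t))\|^2+\sum_j\int_{J_{j,t}}\Big[|x_j(t)-a|\,\rho''(a,t+h)+|x_j(t+h)-a|\,\rho''(a,t)\Big]da .
$$

The two distances in the bracket add to $|J_{j,t}|$. By (3.2), both curvatures are at most $\mathrm e^{Ch}\min_{t\le\tau\le t+h}\rho''(a,\tau)$. Apply Cauchy–Schwarz to the first term and Lemma 3.5 to the sum:

$$
\mathrm e^{-Ch}\int_0^{1-h}S\,dt\le h^2\int_0^1\Big[\|A\dot x\|^2+\sum_j\dot x_j^2\,\mathbb E\,\rho''(x_j+h\dot x_jZ,t)\Big]dt .
$$

On comparing this with (3.4), the terms involving $A$ cancel. We obtain

$$
\sum_j\int_0^1\dot x_j^2\Big[\rho''(x_j,t)-\mathbb E\,\rho''(x_j+h\dot x_jZ,t)\Big]dt\le CE\min\{h,1\}.\tag{3.5}
$$

For $h>1$, inequality (3.5) follows directly from $Q\le CE$.

Replace $h$ by $h'$ in (3.5), multiply by $(h')^{-1-\beta}$, and integrate over $h'>h$. The right side is at most $CE$, because $p_0-1\le\beta\le p_1-1<1$. On the left, use the symmetry of $Z$ and apply Lemma 3.4 with $L=h|\dot x_jZ|$. Since $|Z|\le1$ and $\mathbb EZ^2>0$, this gives

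$$
\int_0^1\sum_j\rho''(x_j,t)\,\dot x_j^2\,\min\Big\{1,\frac{h|\dot x_j|}{\langle x_j\rangle}\Big\}^2dt\le CEh^\beta\qquad(h>0).
$$

To remove the square, use

$$
\min\{1,hv\}\le h\int_h^\infty\min\{1,h'v\}^2\,\frac{dh'}{(h')^2}\qquad(v\ge0)
$$

together with $h\int_h^\infty(h')^{\beta-2}dh'=h^\beta/(1-\beta)$. ∎

## 4. Methods

### 4.1. The Prediction Step

Define the Euler error and its maximum over a step by

$$
\mathcal E(t,s)=\operatorname{gap}\big(x(t)+s\dot x(t),\,t+s\big),\qquad
\mathcal E_h(t)=\max_{0\le s\le\min\{h,1-t\}}\mathcal E(t,s).
$$

**Lemma 4.1.** *On each window, for $0<h\le1$,*

$$
\mathcal E_h(t)\le CEh^2\quad\text{for all }t,\qquad\int_0^1\mathcal E_h(t)\,dt\le CEh^{1+q}.
$$

*Proof.* Let $R_h(t)$ be $hE$ plus the integrand in Theorem 3.6. Then $R_h$ is nondecreasing in $h$, $R_h\le CE$, and $\int R_h\,dt\le CEh^\beta$.

We need the scalar estimate

$$
\int_0^1|\rho''(x+\tau\Delta,t)-\rho''(x,t)|\,d\tau\le C\rho''(x,t)\min\{1,|\Delta|/\langle x\rangle\}.\tag{4.1}
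$$

If $|\Delta|\le\langle x\rangle/2$, it follows from the bound on $\rho'''$. Otherwise, the mean of $\langle\cdot\rangle^{p-2}$ over any interval of length $|\Delta|$ is at most $C|\Delta|^{p-2}\le C\langle x\rangle^{p-2}$.

For $t,t+s\in[0,1]$, Taylor's formula in $x$ gives

$$
\begin{aligned}
F(x+s\dot x,t+s)={}&F(x,t+s)+s\,\dot x^\top\nabla F(x,t+s)\\
&+\frac{s^2}2\|A\dot x\|^2+s^2\sum_j\dot x_j^2\int_0^1(1-\tau)\,\rho''(x_j+\tau s\dot x_j,t+s)\,d\tau .
\end{aligned}
$$

The first term is $V+sV'+\frac{s^2}2F_{tt}+O(|s|^3E)$. The second is $-s^2Q+O(|s|^3E)$, by (3.1), (3.2), and the Cauchy–Schwarz bound $\sum_j|\dot x_j\rho'|\le CE$. The last line is $\frac{s^2}2Q+O(s^2R_{|s|})$, by (3.2) and (4.1).

Put $T(t,s)=V(t+s)-V(t)-sV'(t)-\frac{s^2}2V''(t)$. We have shown that

$$
|\mathcal E(t,s)+T(t,s)|\le Cs^2R_{|s|}(t).\tag{4.2}
$$

Also,

$$
T(t,s)=\int_0^s(s-\sigma)\big(V''(t+\sigma)-V''(t)\big)\,d\sigma.\tag{4.3}
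$$

Since $|V''|\le CE$, these prove the pointwise bound.

For the integral bound, integrate over those $t$ for which $t,t+s\in[0,1]$. The increments of $V''$ in (4.3) cancel except near the endpoints, so $|\int T\,dt|\le CE|s|^3$. Since $\mathcal E\ge0$, (4.2) gives $T\le Cs^2R_{|s|}$. Therefore

$$
\int|T|\,dt=2\int T_+\,dt-\int T\,dt\le CE|s|^{2+\beta}.
$$

Expanding $V(t+2s)-2V(t+s)+V(t)$ about both $t$ and $t+s$ gives

$$
s^2\big(V''(t+s)-V''(t)\big)=T(t,2s)-2T(t,s)-T(t+s,s)-T(t+s,-s).
$$

Use this identity for $t\le1-2s$, and use $|V''|\le CE$ on the remaining strip. For $0<s\le1$, we obtain

$$
\int_0^{1-s}|V''(t+s)-V''(t)|\,dt\le CEs^\beta .
$$

Finally, (4.2) and (4.3) imply

$$
\mathcal E_h(t)\le Ch^2R_h(t)+h\int_0^{\min\{h,1-t\}}|V''(t+\sigma)-V''(t)|\,d\sigma .
$$

Integrating in $t$ gives $CEh^{2+\beta}=CEh^{1+q}$. ∎

### 4.2. Choosing the Step Length

Lemma 4.1 controls the error at a typical starting time, so we bisect a randomly shifted grid.

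> **Algorithm 4.2 (one window).** Draw $\tau_0$ uniformly from $[0,1]$. The cells of level $l$ are the nondegenerate intersections of $[0,1]$ with the intervals $[\tau_0+k2^{-l},\tau_0+(k+1)2^{-l}]$, $k\in\mathbb Z$. Begin with the cells of level zero. Accept a cell if the Euler prediction from its left endpoint is accurate throughout it. Otherwise, replace it with its one or two cells of the next level, and repeat.

*Proof of the upper bounds in Theorem 3.1.* The final number of cells is at most two plus the number of rejections. A rejected cell of level $l$ with left endpoint $t$ has $\mathcal E_{2^{-l}}(t)>\epsilon$. By Markov's inequality, the expected number of such cells with $t>0$ is at most

$$
2^l\,\big|\{t:\mathcal E_{2^{-l}}(t)>\epsilon\}\big|\le2^l\min\Big\{1,\frac{CE}{\epsilon}2^{-l(1+q)}\Big\}.
$$

The sum over $l$ is at most $C(E/\epsilon)^{1/(1+q)}$.

Each level has one cell with left endpoint zero. No cell is rejected once $CE4^{-l}\le\epsilon$, so these add only $O(\log(E/\epsilon))$ rejections. Hence some shift yields at most $C(E/\epsilon)^{1/(1+q)}$ cells on the window.

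Summing over windows proves the general bound and the bound for constant $r$.

If $\dot r$ never vanishes, number the windows $i=0,1,\dots$ from the end where $r=r_0$. On window $i$,

$$
\frac1{1+q}\le\kappa-\frac{ci}{\log E}.
$$

When $\epsilon\le\sqrt E$, that window contributes at most $C(E/\epsilon)^\kappa\mathrm e^{-ci}$ cells. These counts form a geometric series. ∎

### 4.3. The Correction Step

The count above treats correction as exact. At fixed tolerance, correction is inexpensive. Lemma 3.3 gives $|\rho'''|\le C(\rho'')^{3/2}$, so a constant multiple of $F(\cdot,t)$ is self-concordant. By the standard analysis [1, §9.6], damped Newton iteration reduces a gap $\epsilon$ to a small $\delta$ in $O(1+\epsilon+\log\log(1/\delta))$ iterations, independently of $A$ and $b$.

## 5. Demonstration

### 5.1. A Hard Inverse Problem

We return to the original time variable. The construction needs a block of unknowns that moves as $\psi$ changes and resists being pushed by the other unknowns.

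**Lemma 5.1.** *There is a constant $\zeta$ with the following property. For every sufficiently large integer $M$, there are an integer $n_0\ge1$, a scale $y_*>0$, and times $t_-,t_+$ such that the minimizer $Y(t)$ of*

$$
f_t(Y)=\tfrac12(Y-\zeta)^2+\frac{n_0}{M}\rho(y_*Y,t)
$$

*satisfies $|Y(t_+)-Y(t_-)|\ge c$. Moreover, $p(t)\le p_0+2/\log M$ between $t_-$ and $t_+$.*

*Proof.* Suppose first that $r$ is constant. Take $n_0=M$ and $y_*=1$, and choose times with $\psi(t_-)\ne\psi(t_+)$. We have $\rho'(x,t)=x/\theta$, where

$$
x^2/2=r\vartheta^{-r}\theta^{r+1}-\eta\theta.
$$

Thus the function $\rho'(\cdot,t)$ determines $\eta$ and $\vartheta$. Choose $y$ with $\rho'(y,t_-)\ne\rho'(y,t_+)$, and put $\zeta=y+\rho'(y,t_-)$. Then $Y(t_-)=y\ne Y(t_+)$, and neither value depends on $M$.

If $r$ is not constant, take $n_0=1$, $y_*=M^{1/p_0}$, and $\zeta=1$. Choose a component of $\{p>p_0\}$ and an endpoint $t_-$ of it at which $p=p_0$. Let $t_+$ be the point of that component nearest to $t_-$ at which $p=p_0+1/\log y_*$. Then $t_+\to t_-$ as $M\to\infty$.

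By Lemma 3.3, the convex functions $f_{t_-}$ and $f_{t_+}$ converge, respectively, to

$$
\tfrac12(Y-1)^2+\lambda(t_-)|Y|^{p_0}
\qquad\text{and}\qquad
\tfrac12(Y-1)^2+\mathrm e\,\lambda(t_-)|Y|^{p_0}.
$$

The limits have distinct unique minimizers, to which $Y(t_-)$ and $Y(t_+)$ converge. ∎

*Proof of the lower bound on $D$ in Theorem 3.1.*

**The forward model.** Fix a large integer $K$ and put $M=\lceil C_1K^{1+p_0}\rceil$, with $C_1$ chosen below. The unknowns are $y_1,\dots,y_{n_0}$, $w$, and $u_K,\dots,u_{2K}$. Define the linear forms

$$
\bar y=\frac1{n_0y_*}\sum_iy_i,\qquad
\ell=\frac{\bar y-Y(t_-)w}{Y(t_+)-Y(t_-)},\qquad
e_k=3K\ell-kw-u_k .
$$

Choose $A$ and $b$ so that

$$
\|Ax-b\|^2=\frac M{n_0}\sum_i\Big(\frac{y_i}{y_*}-\zeta\Big)^2+M(w-1)^2+\sum_{k=K}^{2K}e_k^2 .
$$

The last rows have zero data, so $\|b\|^2=M(1+\zeta^2)$.

**The crossings.** Let $t$ lie between $t_-$ and $t_+$. By strong convexity of $f_t$, the energy of the $y$-block satisfies

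$$
\frac M{n_0}\sum_if_t(y_i/y_*)\ge M\min f_t+\frac M2\big(\bar y-Y(t)\big)^2.\tag{5.1}
$$

Consider the trial point with $y_i=y_*Y(t)$, $w=1$, and all $e_k=0$. Since $|Y(t)|\le|\zeta|$, it has $|u_k|\le CK$. The bound on $p(t)$ and $K\le M$ give $\rho(u_k,t)\le CK^{p_0}$. The trial energy is therefore at most $M\min f_t+CK^{1+p_0}$.

Comparing with (5.1) shows that the true minimizer satisfies

$$
(\bar y-Y(t))^2+(w-1)^2\le C/C_1 .
$$

Fix $C_1$ so large that

$$
|w-1|\le\frac1{10},\qquad
\left|\ell-\frac{Y(t)-Y(t_-)}{Y(t_+)-Y(t_-)}\right|\le\frac1{10}.
$$

Then $3K\ell/w$ is below $K$ at $t_-$ and above $2K$ at $t_+$. By continuity, for each integer $l\in[K,2K]$ there is a time $t_l$ at which $3K\ell=lw$.

**The residuals.** Optimality in $u_k$ gives $e_k=g_t(3K\ell-kw)$. Here $g_t(s)=\rho'(u,t)$, with $u$ determined by $u+\rho'(u,t)=s$. In particular,

$$
e_k(x(t_l))=g_{t_l}\big((l-k)\,w(t_l)\big).
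$$

The function $g_t$ is odd, and

$$
g_t''(s)=\frac{\rho'''(u,t)}{(1+\rho''(u,t))^3},\qquad |u|\asymp|s|.
$$

Thus $|g_t''(s)|\le C\langle s\rangle^{p_1-3}$, and $g_t$ is strictly concave on $(0,\infty)$.

Form the matrix of second differences

$$
B_{kl}=(e_{k+1}-2e_k+e_{k-1})(x(t_l)),\qquad K<k<2K,\quad K\le l\le2K .
$$

Its entries satisfy $|B_{kl}|\le C\langle l-k\rangle^{p_1-3}$. Since $p_1<2$, its absolute row and column sums are bounded, so $\|B\|_{\mathrm{op}}\le C$.

On the other hand, $|B_{k,k+1}|=2g_t(w)-g_t(2w)$, where $t=t_{k+1}$ and $w=w(t)$. This is at least $c$, by strict concavity and compactness of the range of $(t,w)$. Hence $\|B\|_F^2\ge cK$.

**The dimension bound.** Let a subspace $U$ contain, for each $l$, a vector $\hat x_l$ with gap at most $\epsilon_0$ at $t_l$. Convexity of the penalty gives

$$
\sum_k\big(e_k(\hat x_l)-e_k(x(t_l))\big)^2\le\|A(\hat x_l-x(t_l))\|^2\le2\epsilon_0 .
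$$

Second differencing has norm at most four. Every column of $B$ is therefore within squared distance $32\epsilon_0$ of one fixed linear image of $U$. Let $\Pi$ be the orthogonal projection onto that image. Then

$$
cK\le\|\Pi B\|_F^2+\|(I-\Pi)B\|_F^2\le C\dim U+32\epsilon_0(K+1).
$$

For a small constant $\epsilon_0\le1$, independent of $K$, we conclude that $\dim U\ge cK$.

**General tolerance.** For $\epsilon\ge1$, take a block diagonal problem consisting of $\lceil\epsilon/\epsilon_0\rceil$ copies. Averaging the blocks is linear. By convexity, it sends a vector with gap at most $\epsilon$ to a vector with gap at most $\epsilon_0$ for one copy. The dimension bound therefore persists.

The enlarged problem has $\|b\|^2\le C\epsilon K^{1+p_0}$. Taking $K=\lfloor(E/(C\epsilon))^\kappa\rfloor$ completes the proof. ∎

### 5.2. Warm Starts

*Proof of the lower bound on $W$ in Theorem 3.1.* Keep only the $y$-block, with $M=\lfloor E/(1+\zeta^2)\rfloor$. By (5.1), a fixed vector can be accurate only at times when $Y(t)$ lies in one interval of length $2\sqrt{2\epsilon/M}$. The range of $Y$ contains an interval of length $c$. At least $c\sqrt{M/\epsilon}$ vectors are needed. ∎

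### 5.3. Bridge Regression

The same exponent governs the unsmoothed $\ell_p$ penalty, for arbitrarily small tolerances.

**Corollary 5.2.** *Fix $1<p<2$, and consider*

$$
\tfrac12\|Ax-b\|^2+\lambda\|x\|_p^p,\qquad1\le\lambda\le2 .
$$

*The worst case, over all $A$ and all $\|b\|\le1$, of the least dimension of a subspace containing an $\epsilon$-minimizer for every $\lambda$ is $\Theta(\epsilon^{-1/(1+p)})$ as $\epsilon\to0$.*

*Proof.* For the upper bound, take $r=p/(2-p)$ and $\eta=1$, and choose $\vartheta(t)$ so that $\lambda(t)=1+t$. Apply Theorem 3.1 to the problem $(\mu^{1-2/p}A,\mu b)$, with $E=\mu^2$ and tolerance $\mu^2\epsilon$. For all large $\mu$, it supplies a subspace of dimension at most $C\epsilon^{-1/(1+p)}$.

Substitute $\mu^{2/p}x$ for $x$ and divide the objective by $\mu^2$. By Lemma 3.3, the resulting functions are uniformly coercive and converge locally uniformly to the bridge objective as $\mu\to\infty$. Pass to a convergent subsequence of the subspaces. For each $\lambda$, their $\epsilon$-minimizers are bounded, and any cluster point is an $\epsilon$-minimizer in the limiting subspace.

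For the lower bound, repeat Section 5.1 with $\rho=\lambda|x|^p$, $n_0=M$, and $y_*=\zeta=1$. The only change is that the bound on $g_t''$ is used for $|s|\ge1/2$. This controls $B_{kl}$ when $|l-k|\ge2$, and the remaining entries are bounded by continuity of $g_t$.

We obtain $\|b\|^2\le CK^{1+p}$ and dimension at least $cK$ at tolerance $\epsilon_0$. The same scaling, which is now exact, normalizes the data to $\|b\|=1$. ∎

## 6. Discussion

Theorem 3.1 settles the worst-case value of the improvements proposed in [15], within its hypotheses. Adaptive Euler prediction lowers the exponent from at least $1/2$ to $\kappa$. Higher-order linear predictors cannot lower it further. On paths that reach $r=1$, Corollary 3.2 rules out every exponent below $1/2$.

The lower bound applies to estimates in the span of computed vectors. It does not cover nonlinear, coordinatewise processing of those vectors. Indeed, in our example the $u_k$ can be recovered from $\ell$ and $w$ by scalar equations. Whether such predictors improve the exponent for general $A$ remains open.

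The upper bound counts nodes, with exact correction and with the variances re-optimized after each prediction. It does not count the work of checking accuracy throughout a cell. The constants depend on the hyperparameter path, and we impose no bound on the condition number of $A$.

Finally, the matching bounds for the hierarchical model require $\epsilon\ge1$. Smaller tolerances cost at least as much as $\epsilon=1$, but higher-order methods can still be advantageous when the problem is fixed and $\epsilon\to0$.

## Appendix A. Proof of Lemma 3.3

Set

$$
\theta=\vartheta(\eta/r)^{1/r}\xi,\qquad x=\sigma u,\qquad\sigma^2=\eta\vartheta(\eta/r)^{1/r}.
$$

Then $\rho(x,t)=\eta\varrho(x/\sigma)$, where $\varrho$ depends only on $r$. The optimal variance is the root $\xi\ge1$ of $\xi^{r+1}-\xi=u^2/2$. Differentiation gives

$$
\varrho'(u)=\frac u\xi,\qquad
\varrho''(u)=\frac1\xi\cdot\frac{(r-1)\xi^r+1}{(r+1)\xi^r-1}.\tag{A.1}
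$$

These functions are smooth in $(u,r)$. Both factors in $\varrho''$ are positive and have negative derivative in $\xi$. Since $\xi$ has positive derivative for $u>0$, we get $\varrho'''<0$ there. For $|x|\le1$, the asserted bounds follow by compactness.

For $u\ne0$, write $\xi=(u^2/2)^{1/(r+1)}\Xi$ and $v=(u^2/2)^{-p/2}$. Then

$$
\Xi^{r+1}-v\Xi=1,\qquad\xi^{-r}=v\Xi^{-r}.
$$

By the implicit function theorem, $\Xi$ is smooth and positive in $(v,r)$ up to and including $v=0$. Substituting in (A.1) gives

$$
\rho''(x,t)=|x|^{p-2}\,\Omega(|x|^{-p},\psi(t))\qquad(|x|\ge1),
$$

where $\Omega$ is smooth and positive, including when its first argument is zero. Positivity at zero uses $r>1$.

The bounds now follow from the chain rule. Logarithms arise only from derivatives of $p(t)$. Integrating twice gives the uniform limit $\lambda=\Omega(0,\psi)/(p(p-1))$. Its stated form follows from $\eta\sigma^{-p}=r^{1/(r+1)}\vartheta^{-p/2}$. ∎

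## Appendix B. Proof of Lemma 3.4

Fix $t$ and put $\alpha=2-p$.

**A mixture representation.** We first show that, for a positive measure $\nu$,

$$
\rho''(x)=\int|x-a|^{-\alpha}\,\nu(da).\tag{B.1}
$$

Put $s=u^2/2$, $\gamma=1/(r+1)=1-p/2$, and $n_k=k+(k+1)/r$. The quantity $z=\xi^r-1$ solves $z=s(1+z)^{-1/r}$. Lagrange inversion gives, for small $s$,

$$
\frac1\xi=\sum_{k\ge0}\frac{(-s)^k}{k!}\frac{\Gamma(n_k)}{r\,\Gamma(1+n_k-k)}
=\sum_{k\ge0}\frac{(-s)^k}{k!}\frac{\Gamma(k+\gamma)}{\Gamma(\gamma)}\,m_k,
$$

where the second equality defines $m_k$. Using $k+\gamma=(1-\gamma)n_k$, we find

$$
m_k=\gamma\,\frac{\Gamma(1+n_k)}{\Gamma(1+\gamma n_k)\,\Gamma(1+(1-\gamma)n_k)}\int_0^1v^{\gamma n_k}(1-v)^{\gamma-1}\,dv .
$$

We use the moment form of Kanter's representation of positive stable laws [10]. For $0<\gamma<1$ and $z>0$,

$$
\frac{\Gamma(1+z)}{\Gamma(1+\gamma z)\,\Gamma(1+(1-\gamma)z)}
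=\frac1\pi\int_0^\pi\left[\frac{\sin\phi}{\sin^\gamma(\gamma\phi)\,\sin^{1-\gamma}((1-\gamma)\phi)}\right]^zd\phi .
$$

The bracket is positive and bounded, and $n_k$ is affine in $k$. Hence $m_k=\int Y^k\,\mu(dY)$ for a finite positive measure $\mu$ on a bounded subset of $(0,\infty)$. Summing the binomial series gives

$$
\frac1\xi=\int(1+sY)^{-\gamma}\,\mu(dY).
$$

Both sides are real analytic on $s\ge0$, so the identity holds there.

Let $f(v)=(1+v^2)^{p/2}$. Since $\varrho'=u/\xi$,

$$
\varrho''(u)=\frac1p\int f''\big(u\sqrt{Y/2}\big)\,\mu(dY).
$$

Rotation invariance and the substitution $a=\cot\phi$ give, for a constant $c_p>0$,

$$
f(v)=c_p\int_0^\pi|v\sin\phi-\cos\phi|^p\,d\phi
=c_p\int_{\mathbb R}|v-a|^p(1+a^2)^{-1-p/2}\,da .
$$

Thus $f''$ is a positive mixture of the functions $|v-a|^{-\alpha}$. Tonelli's theorem and rescaling prove (B.1).

**The mass of $\nu$.** Multiply (B.1) by $|x|^\alpha$ and let $x\to\infty$. Fatou's lemma and Lemma 3.3 give $\nu(\mathbb R)\le C$. Integrating (B.1) over $[-1,1]$ gives, for $a_0\ge1$,

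$$
c\le C\int\langle a\rangle^{-\alpha}\,\nu(da)\le C\nu([-a_0,a_0])+Ca_0^{-\alpha}.
$$

Since $\alpha\ge2-p_1>0$, we can fix $a_0$, independently of $t$, so that $\nu([-a_0,a_0])\ge c$.

**A single power.** Define

$$
\chi(y)=2-|1+y|^{-\alpha}-|1-y|^{-\alpha},\qquad
\Psi(z)=\int_z^\infty\frac{\chi(y)}{y^{1+\beta}}\,dy .
$$

As in computations of fractional Hardy constants [6], fold the region $|w|>1$ onto $|w|<1$ by $w\mapsto1/w$:

$$
\Psi(0)=\int_{\mathbb R}\frac{1-|w|^{-\alpha}}{|1-w|^{1+\beta}}\,dw
=\int_{-1}^1\frac{(|w|^{-\alpha}-1)(|w|^{\alpha+\beta-1}-1)}{|1-w|^{1+\beta}}\,dw\ge0 .
$$

The integrals converge absolutely. The last inequality is where we use $\beta\le p-1$.

On $(0,1)$, the binomial series gives $\chi(y)\le-\alpha(\alpha+1)y^2$. Thus $\Psi(z)\ge cz^{2-\beta}$ for $z\le1$.

On $(1,\infty)$, the function $\chi$ is increasing, with $\chi(2)=1-3^{-\alpha}\ge c$. Thus $\Psi(z)\ge cz^{-\beta}$ for $z\ge2$. Since $\chi$ changes sign once, from negative to positive, $\Psi\ge\min\{\Psi(1),\Psi(2)\}$ on $[1,2]$. Altogether,

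$$
\Psi(z)\ge cz^{-\beta}\min\{1,z\}^2\qquad(z>0).
$$

**Conclusion.** Insert (B.1) into the integral in the lemma. Tonelli's theorem applies to each of its three terms, which are finite because $\rho''$ is bounded. The integral equals

$$
\int|x-a|^{-\alpha-\beta}\,\Psi\Big(\frac L{|x-a|}\Big)\,\nu(da)
\ge cL^{-\beta}\int|x-a|^{-\alpha}\min\Big\{1,\frac L{|x-a|}\Big\}^2\nu(da).
$$

Restrict to $|a|\le a_0$, where $|x-a|\le C\langle x\rangle$, and use $\rho''(x)\asymp\langle x\rangle^{-\alpha}$. ∎
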